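# A Short Proof of Asymptotic Normality for the Rerandomized Inverse Variance Weighted Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rerandomized inverse variance weighted (RIVW) estimator of Ma, Wang and Wu allows instruments to be selected and a causal effect to be estimated from the same summary data. Existing proofs of its asymptotic normality bound the post-selection variance of the Rao-Blackwellized associations from both sides, and control the error made in estimating it. We give a proof in which that variance never appears. Each term of the estimating equation is the conditional expectation of a quadratic polynomial in two Gaussian variables whose law is unaffected by selection. Jensen's inequality and Lyapunov's theorem then give asymptotic normality and a valid standard error at every selection threshold.

**Keywords:** Mendelian Randomization, Inverse Variance Weighting, Post-selection Inference, Rao-Blackwellization.

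**Contents.** I Introduction. II Setup and Notation. III Theoretical Investigations. IV Extensions. V Auxiliary Lemma. VI Proofs.

## I. Introduction

**I.1. Motivation.** Mendelian randomization studies usually keep only the genetic variants (SNPs) that appear strongly associated with the exposure. This exaggerates the retained associations and biases the causal estimate. Ma, Wang and Wu [4] remove the bias by randomizing the selection and Rao-Blackwellizing afterwards. Their main result is that the resulting RIVW estimator is asymptotically normal given the selected set (Theorem 1 of [4], Theorem S.3 of the supplement [5]). Its proof includes about ten pages of moment estimates for truncated normal laws with a diverging threshold.

**I.2. Contributions.** We prove that theorem in full from two observations.

First, the variance correction in the estimator is itself a Rao-Blackwellization, so each term of the estimating equation is a single conditional expectation. One application of Jensen's inequality bounds the whole term, and the correction needs no separate analysis.

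Second, when Lyapunov's condition is checked with fourth moments, the outcome noise alone supplies enough variance. No lower bound on the variance of the Rao-Blackwellized associations is needed, even for weak instruments.

One ratio, displayed in (4), then controls the numerator, the denominator and the standard error. The complete proof is Sections VI.1–VI.4. Section IV, which the main theorem does not use, treats sample overlap, balanced pleiotropy and the smoothed estimator.

**I.3. Existing Literature.** The closest work is by Liu et al. [3], who extend the estimator to overlapping samples. In the notation below, they drop the condition $\lambda\to\infty$ of [4]. They also replace $\kappa_\lambda/\lambda^2\to\infty$ by $\sqrt{p_\lambda}\,\kappa_\lambda\to\infty$, the type of condition introduced by Ye, Shao and Kang [7]. This weaker hypothesis, and the existence of moment bounds free of $\lambda$, are due to [3]. Our contribution is to remove steps from the argument:

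| Step | Supplement [5] | Web Appendices of [3] | Here |
|---|---|---|---|
| Two-sided bounds on the Rao-Blackwellized variance | Lemma S.11 | A.3 | not needed |
| Bias and aggregate error of the estimated variances or covariances | Lemmas S.10, S.12 | B.1, B.2 | not needed |
| Higher moments | Lemma S.14 | B.2 | one use of Jensen's inequality |
| Passage to the limit | Lemma S.13, Theorems S.3, S.4 | C | Lemma 3 |

The column for [3] follows the account of the proof in its Section 4.2. We have not examined those appendices, and their moment bounds, obtained from an orthogonal Gaussian representation, may also use Jensen's inequality.

Several ingredients are borrowed. The Gaussian initial estimator is from [4]. Conditional Rao-Blackwellization goes back to [2] and [1], and inference after randomized selection is developed in [6]. The second identity in Lemma 1 is an unaveraged form of the calculation behind Lemma S.10 of [5]. The outcome noise is used for a variance lower bound in Section VII.20 of [5], for the smoothed estimator. We prove all of these facts in the form needed.

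## II. Setup and Notation

The data are estimated SNP-exposure and SNP-outcome associations $(\hat\gamma_j,\hat\Gamma_j)$, $1\le j\le p$, with known standard errors. The causal effect $\beta$ is fixed. Other quantities may depend on a suppressed index $n\to\infty$. The letter $C$ denotes constants that depend only on $\beta$ and on the bounds in the assumptions.

**Assumption 1** *The variables $\hat\gamma_j\sim\mathcal N(\gamma_j,\sigma_{X_j}^2)$ and $\hat\Gamma_j\sim\mathcal N(\beta\gamma_j,\sigma_{Y_j}^2)$, $1\le j\le p$, are mutually independent. For some scale $\nu>0$, all ratios $\sigma_{X_j}/\nu$ and $\sigma_{Y_j}/\nu$ lie in a fixed compact subset of $(0,\infty)$.* ■

**Assumption 2** *The variables $Z_j\sim\mathcal N(0,\eta_j^2)$ are independent of one another and of the data, and the $\eta_j$ are bounded away from zero.* ■

For an arbitrary threshold $\lambda\ge0$, the selected set, its size and its average strength are
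$$
\mathcal S_\lambda=\Big\{j:\Big|\frac{\hat\gamma_j}{\sigma_{X_j}}+Z_j\Big|>\lambda\Big\},\qquad p_\lambda=|\mathcal S_\lambda|,\qquad \kappa_\lambda=\frac1{p_\lambda}\sum_{j\in\mathcal S_\lambda}\frac{\gamma_j^2}{\sigma_{X_j}^2},
$$
with $\kappa_\lambda=0$ if nothing is selected.

**Assumption 3** *No selected instrument dominates: $\max_{j\in\mathcal S_\lambda}\gamma_j^2\big/\sum_{j\in\mathcal S_\lambda}\gamma_j^2\xrightarrow{p}0$.* ■

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For $\ell=0,1$, put
$$
m_{j,\ell}=\frac{A_{j,+}^{\ell}\,\phi(A_{j,+})-A_{j,-}^{\ell}\,\phi(A_{j,-})}{1-\Phi(A_{j,+})+\Phi(A_{j,-})},\qquad A_{j,\pm}=\frac{\pm\lambda-\hat\gamma_j/\sigma_{X_j}}{\eta_j}.
$$
The Rao-Blackwellized association and its variance correction are
$$
\hat\gamma_{j,\mathrm{RB}}=\hat\gamma_j-\frac{\sigma_{X_j}}{\eta_j}m_{j,0},\qquad 
\hat\sigma^2_{X_j,\mathrm{RB}}=\sigma_{X_j}^2\Big(1-\frac{m_{j,1}-m_{j,0}^2}{\eta_j^2}\Big).
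$$
These are the formulas in Section 3 of [4]. The corresponding displays in [5] each contain a misprint. Abbreviate
$$
G_j=\frac{\hat\gamma_{j,\mathrm{RB}}}{\sigma_{Y_j}},\qquad 
N_j=\frac{\hat\Gamma_j}{\sigma_{Y_j}}G_j,\qquad 
D_j=G_j^2-\frac{\hat\sigma^2_{X_j,\mathrm{RB}}}{\sigma_{Y_j}^2},\qquad 
U_j=N_j-\beta D_j,\qquad d_j=\frac{\gamma_j^2}{\sigma_{Y_j}^2}.
$$
Thus $U_j$ is the quantity $u_{j,\mathrm{RIVW}}/\sigma_{Y_j}^2$ of [5]. With sums over $\mathcal S_\lambda$, the RIVW estimator, its asymptotic variance and the variance estimator are
$$
\hat\beta=\frac{\sum N_j}{\sum D_j},\qquad 
V=\frac{\mathbb V[\sum U_j\mid\mathcal S_\lambda]}{(\sum d_j)^2},\qquad 
\hat V=\frac{\sum(N_j-\hat\beta D_j)^2}{(\sum D_j)^2}.\tag{1}
$$
Denominators vanish with probability tending to zero in all results below, and the ratios may be defined arbitrarily on that event.

## III. Theoretical Investigations

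**III.1. Rao-Blackwellization.** Let $\mathbb P_j$ and $\mathbb E_j$ denote probability and expectation given $j\in\mathcal S_\lambda$. Let $\mathcal F_j$ be the $\sigma$-field generated by $(\hat\gamma_j,\hat\Gamma_j)$, and define
$$
g_j=\frac{\gamma_j}{\sigma_{Y_j}},\qquad 
\xi_j=\frac{\hat\Gamma_j-\beta\gamma_j}{\sigma_{Y_j}},\qquad 
W_j=\frac{\hat\gamma_j-\sigma_{X_j}Z_j/\eta_j^2}{\sigma_{Y_j}},\qquad 
\tau_j^2=\frac{\sigma_{X_j}^2}{\sigma_{Y_j}^2}\Big(1+\frac1{\eta_j^2}\Big).
$$
Note that $g_j^2=d_j$ and $\tau_j\le C$. The obvious unbiased estimators of $g_j$ and $g_j^2$ based on $W_j$ are $W_j$ and $W_j^2-\tau_j^2$. The first lemma says that the RIVW estimator Rao-Blackwellizes both.

**Lemma 1** *Let Assumptions 1 and 2 hold. Under $\mathbb P_j$, we have $W_j\sim\mathcal N(g_j,\tau_j^2)$, and $\xi_j$ is standard normal and independent of $(\hat\gamma_j,Z_j)$. Moreover,*
$$
G_j=\mathbb E_j[W_j\mid\mathcal F_j],\qquad D_j=\mathbb E_j[W_j^2-\tau_j^2\mid\mathcal F_j].\qquad■
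$$

After this lemma, neither the threshold nor the formulas for $m_{j,\ell}$ enter the proof.

**Lemma 2** *Under Assumptions 1 and 2, $\mathbb E_j[U_j]=0$, $\mathbb E_j[D_j]=d_j$, and*
$$
\mathbb E_j[U_j^4]+\mathbb E_j[(D_j-d_j)^4]\le C(1+d_j)^2,\qquad \mathbb E_j[U_j^2]\ge d_j.\qquad■
$$

**III.2. Inverse Variance Weighting with Instrument Selection.** These bounds suffice for the main result.

**Theorem 1** *Let Assumptions 1 and 2 hold, and suppose $\sqrt{p_\lambda}\,\kappa_\lambda\xrightarrow{p}\infty$.*

*(i) We have $\hat\beta\xrightarrow{p}\beta$. Whenever $\kappa_\lambda>0$,*
$$
\frac{1}{C\,p_\lambda\kappa_\lambda}\le V\le\frac{C(1+\kappa_\lambda^{-1})}{p_\lambda\kappa_\lambda}.
$$

*(ii) If Assumption 3 also holds, then*
$$
\sup_{t\in\mathbb R}\Big|\mathbb P\big[V^{-1/2}(\hat\beta-\beta)\le t\ \big|\ \mathcal S_\lambda\big]-\Phi(t)\Big|\xrightarrow{p}0
\qquad\text{and}\qquad \frac{\hat V}{V}\xrightarrow{p}1.\qquad■
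$$

The hypotheses of Theorem S.3 of [5] include Assumptions 1–3, $\lambda\to\infty$ and $\kappa_\lambda/\lambda^2\xrightarrow{p}\infty$. They force $\kappa_\lambda\xrightarrow{p}\infty$. Theorem 1 therefore gives both of its conclusions: conditional asymptotic normality, and $V\asymp_p1/(p_\lambda\kappa_\lambda)$.

**Remark 1** The last assertion of Theorem 1 corresponds to Theorem S.4 of [5], whose printed statement omits Assumption 3. That assumption cannot simply be left out. Section VI.5 gives an example with one dominant instrument in which $\hat V/V\xrightarrow{p}0$. ■

## IV. Extensions

**IV.1. Sample Overlap and Balanced Pleiotropy.** The argument also covers the bivariate setting of [3].

**Assumption 1′** *Assumption 1 is modified as follows. We have $\hat\gamma_j=\gamma_j+u_{X_j}$ and $\hat\Gamma_j=\beta\gamma_j+\alpha_j+u_{Y_j}$. The pair $(u_{X_j},u_{Y_j})$ is centered bivariate normal, with variances $\sigma_{X_j}^2,\sigma_{Y_j}^2$ and a fixed known correlation $\rho\in(-1,1)$. These pairs, the $\alpha_j$ and the $Z_j$ are mutually independent. The $\alpha_j$ have mean zero, and $\alpha_j^2/\nu^2$ is uniformly integrable over $j$ and $n$.* ■

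A uniform bound on $\mathbb E|\alpha_j/\nu|^3$, which is how we read the third-moment condition of [3], implies the last requirement. Put $\theta_j=\rho\,\sigma_{Y_j}/\sigma_{X_j}$ and redefine
$$
N_j=\frac{\hat\Gamma_j-\theta_j\hat\gamma_j}{\sigma_{Y_j}}\,G_j+\theta_jD_j,\qquad U_j=N_j-\beta D_j.\tag{2}
$$
Then (1) gives the estimator of [3]. Indeed, their corrected outcome association equals $\hat\Gamma_j-\theta_j(\hat\gamma_j-\hat\gamma_{j,\mathrm{RB}})$, and their covariance correction equals $\theta_j\hat\sigma^2_{X_j,\mathrm{RB}}$. When $\rho=0$ this is the RIVW estimator.

**Theorem 2** *With definition (2), Theorem 1 holds with Assumption 1′ in place of Assumption 1.* ■

**IV.2. Smoothed RIVW Estimator.** Let $\hat\omega_j=\mathbb P[j\in\mathcal S_\lambda\mid\hat\gamma_j]$ and $\omega_j=\mathbb P[j\in\mathcal S_\lambda]$. Define $\hat\beta_{\rm s},V_{\rm s},\hat V_{\rm s}$ as in (1), with sums over all $j\le p$, an unconditional variance, and $(N_j,D_j,U_j,d_j)$ replaced by $(\hat\omega_jN_j,\hat\omega_jD_j,\hat\omega_jU_j,\omega_jd_j)$. Put
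$$
p_{\rm s}=\sum_j\omega_j,\qquad 
\kappa_{\rm s}=\frac1{p_{\rm s}}\sum_j\omega_j\frac{\gamma_j^2}{\sigma_{X_j}^2},\qquad 
\tilde\kappa_{\rm s}=\frac1{p_{\rm s}}\sum_j\omega_j^2\frac{\gamma_j^2}{\sigma_{X_j}^2}.
$$
The next result gives Theorem S.5 of [5] under weaker hypotheses.

**Theorem 3** *Let Assumptions 1 and 2 hold. Suppose $\max_j\gamma_j^2/\sum_j\omega_j\gamma_j^2\to0$, $\sqrt{p_{\rm s}}\,\kappa_{\rm s}\to\infty$ and $\tilde\kappa_{\rm s}\asymp\kappa_{\rm s}$. Then*
$$
V_{\rm s}^{-1/2}(\hat\beta_{\rm s}-\beta)\xrightarrow{d}\mathcal N(0,1),\qquad \hat V_{\rm s}/V_{\rm s}\xrightarrow{p}1.
$$
*If $\kappa_{\rm s}$ is bounded away from zero, then $V_{\rm s}\asymp1/(p_{\rm s}\kappa_{\rm s})$.* ■

## V. Auxiliary Lemma

We use the classical central limit theorem for triangular arrays. Suppose each row consists of independent centered variables $U_j$, with $0<s^2=\sum\mathbb E[U_j^2]<\infty$. Then $\sum U_j/s\xrightarrow{d}\mathcal N(0,1)$ under either of the following conditions:

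- Lyapunov's condition: $\sum\mathbb E[U_j^4]=o(s^4)$.
- Lindeberg's condition, used only for Theorem 2: $\sum\mathbb E[U_j^2\mathbf 1(|U_j|>\varepsilon s)]=o(s^2)$ for every $\varepsilon>0$.

The following routine consequence involves no selection.

**Lemma 3** *For each $n$, let $(U_j,D_j)$ be finitely many independent pairs with $\mathbb E[U_j]=0$, $s^2=\sum\mathbb E[U_j^2]\in(0,\infty)$ and $M=\sum\mathbb E[D_j]\in(0,\infty)$. Suppose*
$$
\sum\mathbb E[U_j^4]=o(s^4),\qquad \sum\mathbb E[D_j^2]=o(M^2).
$$
*Then $\Delta=\sum U_j/\sum D_j$ satisfies*
$$
\frac{M\Delta}{s}\xrightarrow{d}\mathcal N(0,1),\qquad 
\frac{M^2}{s^2}\cdot\frac{\sum(U_j-\Delta D_j)^2}{(\sum D_j)^2}\xrightarrow{p}1.\qquad■
$$

## VI. Proofs

### VI.1. Proof of Lemma 1

PROOF. The variables $W_j$ and $\hat\gamma_j/\sigma_{X_j}+Z_j$ are jointly normal and uncorrelated. Hence $W_j$ is independent of the selection event and keeps its law under $\mathbb P_j$. That event depends only on $(\hat\gamma_j,Z_j)$, which gives the assertion about $\xi_j$.

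Under $\mathbb P_j$ and given $\mathcal F_j$, the variable $Z_j/\eta_j$ is a standard normal conditioned to lie outside $[A_{j,-},A_{j,+}]$. The functions $z\phi(z)$ and $(z^2-1)\phi(z)$ have antiderivatives $-\phi(z)$ and $-z\phi(z)$. So the first two moments of this conditional law are $m_{j,0}$ and $1+m_{j,1}$. It follows that $W_j$ has conditional mean $G_j$ and conditional variance
$$
\frac{\sigma_{X_j}^2}{\sigma_{Y_j}^2}\cdot\frac{1+m_{j,1}-m_{j,0}^2}{\eta_j^2}=\tau_j^2-\frac{\hat\sigma^2_{X_j,\mathrm{RB}}}{\sigma_{Y_j}^2}.
$$
Adding $G_j^2-\tau_j^2$ gives $\mathbb E_j[W_j^2-\tau_j^2\mid\mathcal F_j]=D_j$. ■

### VI.2. Proof of Lemma 2

PROOF. Put $e_j=W_j-g_j$. We have $U_j=(\beta g_j+\xi_j)G_j-\beta D_j$, and $\xi_j$ is $\mathcal F_j$-measurable. Lemma 1 therefore gives
$$
\begin{aligned}
U_j&=\mathbb E_j\big[(\xi_j-\beta e_j)(g_j+e_j)+\beta\tau_j^2\ \big|\ \mathcal F_j\big],\\
D_j-d_j&=\mathbb E_j\big[2g_je_j+e_j^2-\tau_j^2\ \big|\ \mathcal F_j\big].
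\end{aligned}
$$
Under $\mathbb P_j$, the variables $\xi_j$ and $e_j$ are independent centered normals with variances $1$ and $\tau_j^2\le C$. Both polynomials thus have mean zero and $L^4$ norm at most $C(1+|g_j|)$. Conditional expectation preserves means and, by Jensen's inequality, does not increase $L^4$ norms. This proves the two identities and the upper bound.

For the lower bound, $U_j$ is $\xi_jG_j$ plus a function of $\hat\gamma_j$, and $\xi_j$ is centered and independent of $\hat\gamma_j$. The two summands are orthogonal, so
$$
\mathbb E_j[U_j^2]\ge\mathbb E_j[G_j^2]\ge(\mathbb E_j[G_j])^2=d_j.\qquad■
$$

### VI.3. Proof of Lemma 3

PROOF. We have $\mathbb V[\sum D_j]=o(M^2)$ and $\mathbb V[\sum U_j^2]=o(s^4)$. Chebyshev's inequality gives $\sum D_j/M\xrightarrow{p}1$ and $\sum U_j^2/s^2\xrightarrow{p}1$. Lyapunov's theorem gives $\sum U_j/s\xrightarrow{d}\mathcal N(0,1)$, and the first claim follows from Slutsky's lemma.

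By the triangle inequality for the Euclidean norm, and then Markov's inequality,
$$
\frac1s\left|\sqrt{\textstyle\sum(U_j-\Delta D_j)^2}-\sqrt{\textstyle\sum U_j^2}\right|
\le\Big|\frac{M\Delta}{s}\Big|\cdot\frac{\sqrt{\sum D_j^2}}{M}=O_p(1)\,o_p(1).
$$
Thus $\sum(U_j-\Delta D_j)^2/s^2\xrightarrow{p}1$, which gives the second claim. ■

### VI.4. Proof of Theorem 1

PROOF. Condition on an event $\{\mathcal S_\lambda=S\}$ of positive probability, and take sums over $S$. This event is an intersection of events that each involve one SNP. The pairs $(U_j,D_j)$, $j\in S$, therefore remain independent, and each has its $\mathbb P_j$ law.

Put $M=\sum d_j$ and $s^2=\sum\mathbb E_j[U_j^2]$. Then $V=s^2/M^2$ and $\hat\beta-\beta=\sum U_j/\sum D_j$. Assumption 1 gives $M\asymp p_\lambda\kappa_\lambda$. By Lemma 2,
$$
M\le s^2,\qquad s^2+\sum\mathbb E_j[(D_j-d_j)^2]\le C(|S|+M).\tag{3}
$$

*Part (i).* The bounds on $V$ follow from (3). At $S=\mathcal S_\lambda$, the hypothesis says $|S|/M^2\xrightarrow{p}0$, and hence also $1/M\xrightarrow{p}0$. By (3) and the conditional Chebyshev inequality, $\sum U_j/M\xrightarrow{p}0$ and $\sum D_j/M\xrightarrow{p}1$. So $\hat\beta\xrightarrow{p}\beta$.

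*Part (ii).* Define
$$
q(S)=\frac{\sum(1+d_j)^2}{M^2}\le\frac{2|S|}{M^2}+\frac{2\max_{j\in S}d_j}{M},\tag{4}
$$
with $q(S)=\infty$ if $M=0$. The hypotheses give $q(\mathcal S_\lambda)\xrightarrow{p}0$. By Lemma 2 and $s^2\ge M$,
$$
\frac{\sum\mathbb E_j[U_j^4]}{s^4}+\frac{\sum\mathbb E_j[D_j^2]}{M^2}\le C\,q(S).
$$
Lemma 3 therefore applies conditionally on $\mathcal S_\lambda=S_n$, for every deterministic sequence with $q(S_n)\to0$. Since $N_j-\hat\beta D_j=U_j-(\hat\beta-\beta)D_j$, it yields $V^{-1/2}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,1)$ and $\hat V/V\xrightarrow{p}1$ along every such sequence.

To pass to the random set, fix $\varepsilon>0$ and let
$$
\delta(S)=\sup_t\big|\mathbb P[V^{-1/2}(\hat\beta-\beta)\le t\mid\mathcal S_\lambda=S]-\Phi(t)\big|+\mathbb P\big[|\hat V/V-1|>\varepsilon\mid\mathcal S_\lambda=S\big].
$$
Choose $\epsilon_n\to0$ with $\mathbb P[q(\mathcal S_\lambda)\le\epsilon_n]\to1$. Let $S_n$ maximize $\delta$ among the finitely many possible sets with $q(S)\le\epsilon_n$. Because $\Phi$ is continuous, the previous paragraph gives $\delta(S_n)\to0$. Finally, $\delta(\mathcal S_\lambda)\le\delta(S_n)$ with probability tending to one. ■

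### VI.5. Details of Remark 1

PROOF. Let $p\to\infty$, $\lambda=\sqrt p$, $\eta_j=1$ and $\sigma_{X_j}=\sigma_{Y_j}=\nu\to0$. Take $\gamma_1=p^4\nu$ and $\gamma_j=p\nu$ for $j\ge2$. All SNPs are selected with probability at least $1-p\,\Phi((\sqrt p-p)/\sqrt2)\to1$, and then $\kappa_\lambda/\lambda^2\ge p$. So the printed hypotheses of Theorem S.4 of [5] hold.

Condition on all SNPs being selected. The proof of Theorem 1(i) gives $\hat\beta\xrightarrow{p}\beta$ and $\sum D_j/M\xrightarrow{p}1$. The residuals $R_j=U_j-(\hat\beta-\beta)D_j$ sum to zero, so $R_1^2\le(p-1)\sum_{j\ge2}R_j^2$. Lemma 2 gives $\sum_{j\ge2}(U_j^2+D_j^2)=O_p(p^5)$, and hence $\sum_jR_j^2=O_p(p^6)$. On the other hand, $s^2\ge d_1=p^8$. Therefore $\hat V/V=O_p(p^{-2})$. ■

### VI.6. Proof of Theorem 2

PROOF. Put $\beta_j=\beta-\theta_j$, $a_j=\alpha_j/\sigma_{Y_j}$ and $\xi_j'=(u_{Y_j}-\theta_ju_{X_j})/\sigma_{Y_j}$. The $\beta_j$ are bounded and $\xi_j'\sim\mathcal N(0,1-\rho^2)$. Also, $\xi_j'$, $a_j$ and $(\hat\gamma_j,Z_j)$ are independent, both before and after selection. By (2),
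$$
U_j=U_j^0+a_jG_j,\qquad U_j^0=(\beta_jg_j+\xi_j')G_j-\beta_jD_j.
$$
The proofs of Lemmas 1 and 2 apply to $U_j^0$, with $(\beta_j,\xi_j')$ in place of $(\beta,\xi_j)$ and with $\mathcal F_j$ generated by $(\hat\gamma_j,\xi'_j)$. Jensen's inequality also gives $\mathbb E_j[G_j^4]\le\mathbb E_j[W_j^4]$. Hence $\mathbb E_j[U_j]=0$ and
$$
\mathbb E_j[(U_j^0)^4]+\mathbb E_j[G_j^4]\le C(1+d_j)^2,\qquad 
d_j\le\mathbb E_j[G_j^2]\le\frac{\mathbb E_j[U_j^2]}{1-\rho^2}\le C(1+d_j).
$$
So (3) holds up to constants, and part (i) follows as before.

For part (ii), condition on sets $S_n$ with $q(S_n)\to0$, and fix $K,\varepsilon>0$. Write $U_j=U_j'+U_j''$, where $U_j''=a_j\mathbf 1(|a_j|>K)\,G_j$. Considering which summand is larger in absolute value gives
$$
U_j^2\,\mathbf 1(|U_j|>\varepsilon s)\le\frac{16(U_j')^4}{\varepsilon^2s^2}+4(U_j'')^2.
$$
Consequently,
$$
\frac1{s^2}\sum\mathbb E_j\big[U_j^2\mathbf 1(|U_j|>\varepsilon s)\big]
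\le\frac{C(1+K)^4}{\varepsilon^2}\,q(S_n)+C\sup_{j,n}\mathbb E\big[a_j^2\mathbf 1(|a_j|>K)\big].
$$
Letting $n\to\infty$ and then $K\to\infty$ proves Lindeberg's condition, so $\sum U_j/s\xrightarrow{d}\mathcal N(0,1)$.

The same condition gives $\sum U_j^2/s^2\xrightarrow{p}1$. Indeed, the terms with $|U_j|>\varepsilon s$ contribute $o(1)$ in mean, while the remaining sum has mean $1-o(1)$ and variance at most $\varepsilon^2$. These two limits were the only uses of the fourth-moment hypothesis in Lemma 3, so the rest of Section VI.4 is unchanged. ■

### VI.7. Proof of Theorem 3

PROOF. Every $\mathcal F_j$-measurable, $\mathbb P_j$-integrable $f$ satisfies $\mathbb E[\hat\omega_jf]=\omega_j\mathbb E_j[f]$. Since $0\le\hat\omega_j\le1$, Lemma 2 gives $\mathbb E[\hat\omega_jU_j]=0$, $\mathbb E[\hat\omega_jD_j]=\omega_jd_j$ and
$$
\mathbb E[(\hat\omega_jU_j)^4]+\mathbb E[(\hat\omega_jD_j)^2]\le C\omega_j(1+d_j)^2,\qquad 
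\mathbb E[(\hat\omega_jU_j)^2]\le C\omega_j(1+d_j).
$$
The orthogonality argument of Section VI.2 gives
$$
\mathbb E[(\hat\omega_jU_j)^2]\ge(\mathbb E[\hat\omega_jG_j])^2=\omega_j^2d_j.
$$

For the independent pairs $(\hat\omega_jU_j,\hat\omega_jD_j)$, we therefore have $M=\sum\omega_jd_j\asymp p_{\rm s}\kappa_{\rm s}$. Using $\tilde\kappa_{\rm s}\asymp\kappa_{\rm s}$, we also have $M/C\le s^2\le C(p_{\rm s}+M)$. This gives the order of $V_{\rm s}=s^2/M^2$. Finally,
$$
\frac{\sum\omega_j(1+d_j)^2}{M^2}\le\frac{2p_{\rm s}}{M^2}+\frac{2\max_jd_j}{M}\to0,
$$
so Lemma 3 applies and gives both limits. ■

## References

[1] BOWDEN, J. and DUDBRIDGE, F. (2009). Unbiased estimation of odds ratios: Combining genomewide association scans with replication studies. *Genetic Epidemiology* **33** 406–418.

[2] COHEN, A. and SACKROWITZ, H. B. (1989). Two stage conditionally unbiased estimators of the selected mean. *Statistics & Probability Letters* **8** 273–278.

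[3] LIU, X., SU, Y., ZENG, C., MA, Y., XU, S., YIN, P. and WANG, P. (2026). Simultaneously accounting for the winner's curse and sample structure in Mendelian randomization: Bivariate rerandomized inverse variance weighted estimator. arXiv:2603.06078, version dated August 31, 2026.

[4] MA, X., WANG, J. and WU, C. (2023). Breaking the winner's curse in Mendelian randomization: Rerandomized inverse variance weighted estimator. *Annals of Statistics* **51** 211–232.

[5] MA, X., WANG, J. and WU, C. (2023). Supplement to [4].

[6] TIAN, X. and TAYLOR, J. (2018). Selective inference with a randomized response. *Annals of Statistics* **46** 679–710.

[7] YE, T., SHAO, J. and KANG, H. (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *Annals of Statistics* **49** 2079–2100.
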